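\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title{Optimality of the grid approximation scheme for standard multi-quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In {\it standard multi-quadratic programming} (StMQP), a form that is quadratic in each of $d$ blocks of $n$ variables is minimized over a product of $d$ simplices. Ling, He and Qi approximated this problem by a grid with denominator $r$ and by a polyhedral cone of P\'olya type, both of size $G=\binom{n+r-1}{r}^d$. We prove that their scheme is optimal up to a constant factor in the exponent, uniformly in all three parameters. For $2\le r\le n+d$, every equally accurate linear programming relaxation has at least $G^c$ inequalities, whatever auxiliary variables it uses. A bound of the same form holds for semidefinite relaxations when $n$ is large and, under Gap-ETH, for the running time of arbitrary algorithms. For a fixed relative error and a tensor with $N$ entries, the optimal cost is $N^{\Theta(\log\log N)}$ on the cube and $N^{\Theta(\log N/\log\log N)}$ in general. Thus the known {\it polynomial time approximation scheme} (PTAS) cannot be extended to a growing number of simplices.
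\end{abstract}

\section{Introduction}\label{Sec1}

This paper concerns the {\it standard multi-quadratic programming} (StMQP) problem
\begin{equation}\label{StMQP}
\begin{array}{rl}
p_{\min}=\min&\displaystyle p(x):=\sum_{i_1,j_1,\ldots,i_d,j_d=1}^n a_{i_1j_1\ldots i_dj_d}\,x^{(1)}_{i_1}x^{(1)}_{j_1}\cdots x^{(d)}_{i_d}x^{(d)}_{j_d}\\
{\rm s.t.}&x=(x^{(1)},\ldots,x^{(d)})\in X:=\Delta_n^d,
\end{array}
\end{equation}
where $n\ge2$, $d\ge1$ and $\Delta_n=\{z\in\mathbb{R}^n_+~|~\sum_iz_i=1\}$. The input is a tensor with $N=n^{2d}$ entries, and $p_{\max}$ denotes the maximum of $p$ on $X$. The case $d=1$ is standard quadratic programming, which contains the maximum clique problem \cite{MS65}. The case $d=2$ is standard bi-quadratic programming, which arises in portfolio selection \cite{BLQZ12}.

Bomze and De Klerk \cite{BK02} found a {\it polynomial time approximation scheme} (PTAS) for $d=1$. De Klerk, Laurent and Parrilo \cite{KLP06} extended it to every fixed degree on one simplex, and Ling, He and Qi \cite{LHQ15} treated (\ref{StMQP}). For an integer $r\ge2$, let $p_\Delta^{(r)}$ be the minimum of $p$ over the points $x\in X$ for which $rx$ is integral. Let $p_C^{(r)}$ be the largest $\lambda$ such that
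$$
\Big(p(x)-\lambda\prod_{k=1}^d\Big(\sum_ix_i^{(k)}\Big)^2\Big)\prod_{k=1}^d\Big(\sum_ix_i^{(k)}\Big)^{r-2}
$$
has no negative coefficient. The number of grid points in the first bound and the number of linear inequalities in the second are both equal to
$$
G=G(n,d,r):=\binom{n+r-1}{r}^d.
$$

\begin{theorem}\label{Known}{\rm\cite{LHQ15}}
Put $\varepsilon_r=\frac12\big(\big(\frac{r+1}{r-1}\big)^d-1\big)$. Then
\begin{align}
0\le p_{\min}-p_C^{(r)}&\le\varepsilon_r\,(p_{\max}-p_{\min}),\label{lower}\\
0\le p_\Delta^{(r)}-p_{\min}&\le\big(1-(1-1/r)^d\big)(p_{\max}-p_{\min}).\label{upper}
\end{align}
\end{theorem}

Our $r$ is $r+2$ in \cite{LHQ15}, where (\ref{upper}) appears with a larger constant. The constant above follows from the sampling argument of \cite{KLS15}: replacing a block $z$ by the mean of $r$ vertices drawn from $z$ turns a quadratic form $f$, in expectation, into $(1-1/r)f(z)+r^{-1}\sum_iz_if(e_i)$.

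To reach relative error $\varepsilon$, these bounds need $r$ of order $d/\varepsilon$, so that $G\le n^{O(d^2/\varepsilon)}$. This is polynomial in $N$ for fixed $d$ and $\varepsilon$, but $G$ is superpolynomial in $N$ when $d$ grows. One would like to know whether this cost belongs to the method or to the problem. Tight examples for Theorem \ref{Known} cannot decide this, since they say nothing about other cones, extended formulations or other algorithms.

Several results bear on the question. For $d=1$, a running time of $n^{\Omega(1/\varepsilon)}$ is forced, under the Gap Exponential Time Hypothesis (Gap-ETH), by the Motzkin--Straus theorem and the hardness of clique in \cite{CCK20}. For constraint satisfaction problems, hierarchies were compared with arbitrary linear programs in \cite{CLRS16,KMR17} and with arbitrary semidefinite programs in \cite{LRS15,KL26}. Lower bounds for linear programs are also known for the semidefinite cone \cite{BFPS15,Faw21} and for polynomial optimization on the sphere \cite{Gho26}. On the algorithmic side, \cite{BCCF26,DFMS22} give quasi-polynomial schemes for fixed degree on more general domains. For multilinear problems of growing order, \cite{BM26} achieves time polynomial in the size of the tensor when the error is measured by the Frobenius norm. To our knowledge, none of these works determines how the cost of (\ref{StMQP}) depends on $d$.

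We show that the cost belongs to the problem. There is a constant $c>0$ for which the following statements hold when $2\le r\le n+d$.

(i) Every linear relaxation with the accuracy (\ref{lower}) has at least $G^c$ inequalities (Theorem \ref{LPmain}). This holds for all $n$ and $d$ and uses no complexity assumption.

(ii) Under Gap-ETH, no algorithm attains (\ref{lower}) or (\ref{upper}) in time $N^{O(1)}G^c$ along any regular family of parameters on which $G$ is superpolynomial in $N$ (Theorem \ref{Algmain}).

(iii) For $n\ge n_0(d,r)$, every semidefinite relaxation with the accuracy (\ref{lower}) has size at least $G^c$ (Theorem \ref{SDPmain}).

The range of $r$ covers relative errors from about $d/(n+d)$ up to exponentially large in $d$. Two difficulties are absent for a single simplex. When $r\ll d$, a lower bound must withstand an error of size $\ee^{\Theta(d/r)}$. When $r\gg n$, it must extract $\log(r/n)$ bits from each coordinate, although the objective is only quadratic in that coordinate. We handle both with products of complex quadratics that are bounded by one on $X$ and imitate Fourier characters. Statement (i) then follows from the sharp Hausdorff--Young inequality. For (ii) and (iii), we use a matching polynomial to exponentiate the value of a constraint system without raising the degree in any block.

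We use the following notation. The space of objectives in (\ref{StMQP}) is $\HH$. On $X$, every real polynomial of degree at most two in each block agrees with a unique member of $\HH$, and we identify the two. We write $A\gtrsim B$ if $A\ge cB$ for a constant $c>0$, and $A\asymp B$ if also $B\gtrsim A$. Logarithms are natural. The usual estimates for binomial coefficients give
\begin{equation}\label{logG}
\log G\asymp d\,\min\{n,r\}\log\frac{2\max\{n,r\}}{\min\{n,r\}}.
\end{equation}
We also use the elementary inequalities
\begin{equation}\label{eps}
\ee^{2d/r}\le1+2\varepsilon_r\le\ee^{3d/r},\qquad(1-1/r)^d\ge\ee^{-2d/r}.
\end{equation}

\section{Preliminaries}\label{Sec2}

We work in the standard model of extended formulations \cite{Yan91,BFPS15,LRS15}.

\begin{definition}
A {\it linear} (resp. {\it semidefinite}) {\it relaxation of size $R$} consists of an affine section $\mathcal K$ of $\mathbb{R}_+^R$ (resp. of the cone of positive semidefinite $R\times R$ matrices), a map $v:X\to\mathcal K$, and, for every $p\in\HH$, an affine function $\ell_p$ with $\ell_p(v(x))=p(x)$ on $X$. It has {\it error at most} $\varepsilon$ if
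$$
\inf_{\mathcal K}\ell_p\ge p_{\min}-\varepsilon(p_{\max}-p_{\min})\qquad\forall\,p\in\HH.
$$
\end{definition}

No symmetry, continuity or computability is required. By duality, the definition covers the bounds obtained by replacing the cone of copositive tensors with a subcone that is a linear image of a polyhedral cone with $R$ facets. The bound $p_C^{(r)}$ is a linear relaxation of size $G$: take $\mathcal K=\Delta_G$, and let $v(x)$ list the tensor product Bernstein polynomials of degree $r$ in each block.

\begin{proposition}\label{Factor}
Suppose that a linear relaxation of size $R$ has error at most $\varepsilon_r$. Then there are functions $g_0=1,g_1,\ldots,g_R:X\to\mathbb{R}_+$ such that $\lambda-p$ is a nonnegative combination of them whenever $\lambda\ge\ee^{3d/r}$, $p\in\HH$ and $|p|\le1$ on $X$. Moreover, $R\ge n^d$.
\end{proposition}

\begin{proof}
Let $g_1,\ldots,g_R$ be the coordinates of $v$. By (\ref{eps}), $\lambda+\ell_{-p}\ge0$ on $\mathcal K$, so the first claim is Farkas' lemma. The span of the $g_i$ contains $\HH$. Hence $R+1\ge\binom{n+1}{2}^d\ge n^d+1$.
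\qed\end{proof}

For $\gamma\ge2$, put $\gamma'=\gamma/(\gamma-1)$. We recall two inequalities of Beckner, written in bilinear form.

\begin{theorem}\label{Beckner}{\rm\cite{Bec75}}
(i) Let $0<\rho\le1$ and $\gamma=1+\rho^{-2}$, and let $a,w$ be independent and uniform on $\{\pm1\}^M$. For all functions $f,g$ on $\{\pm1\}^M$,
$$
\Big|\E\,f(a)g(w)\prod_{j=1}^M(1-\ii\rho a_jw_j)\Big|\le\|f\|_{\gamma'}\|g\|_{\gamma'},
$$
where the norms refer to the uniform probability measure.

(ii) For $\gamma\ge2$ and compactly supported $f,g\in L^{\gamma'}(\mathbb{R}^D)$,
$$
\Big|\iint f(a)g(w)\ee^{-\ii a^\top w}\,da\,dw\Big|\le\big(2\pi\sqrt{\ee/\gamma}\big)^{D/\gamma}\|f\|_{L^{\gamma'}}\|g\|_{L^{\gamma'}}.
$$
\end{theorem}

Part (i) is the tensorized two-point inequality with imaginary parameter. Part (ii) is the sharp Hausdorff--Young inequality, whose constant is $(2\pi)^{D/\gamma}(\gamma'^{1/\gamma'}/\gamma^{1/\gamma})^{D/2}$, together with $\gamma'^{1/\gamma'}\le\ee^{1/\gamma}$.

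Hypercontractivity with a real parameter was applied to nonnegative factorizations by Fawzi \cite{Faw21}. The next lemma lets us use oscillating kernels for the same purpose.

\begin{lemma}\label{Rank}
Let $a,w$ be independent, and let $\Psi$ be a bounded kernel such that $|\E f(a)g(w)\Psi(a,w)|\le\Gamma\|f\|_{\gamma'}\|g\|_{\gamma'}$ for all $f,g$. If $S(a,w)=\sum_{i=0}^Rf_i(a)g_i(w)$ with bounded measurable $f_i,g_i\ge0$, then
$$
|\E\,S\Psi|\le\Gamma(R+1)^{1/\gamma}\|S\|_{\gamma'}.
$$
If $S$ is continuous on a product of compact boxes, the same holds for arbitrary nonnegative $f_i,g_i$.
\end{lemma}

\begin{proof}
By the hypothesis and H\"older's inequality,
$$
|\E\,S\Psi|\le\Gamma\sum_i\|f_ig_i\|_{\gamma'}\le\Gamma(R+1)^{1/\gamma}\Big(\E\sum_i(f_ig_i)^{\gamma'}\Big)^{1/\gamma'}.
$$
Nonnegativity gives $\sum_i(f_ig_i)^{\gamma'}\le S^{\gamma'}$. For the last claim, round the arguments of $S$ to a finite mesh, apply the inequality to the resulting step function, and refine the mesh.
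\qed\end{proof}

Section \ref{Sec4} needs two further results.

\begin{theorem}\label{Spencer}{\rm\cite{Spe85}}
There is an absolute constant $K_0$ such that any $D$ vectors in $[-1,1]^D$ have a signed sum of maximum norm at most $K_0\sqrt D$.
\end{theorem}

\begin{theorem}\label{LRS}{\rm\cite[Theorem 1.8]{LRS15}}
Suppose that $f:\{0,1\}^m\to\mathbb{R}_+$ is not a sum of squares of functions of degree at most $k/2$. There is $c_f>0$ with the following property for all $\nu\ge2m$. If $f(\xi_I)={\rm tr}(A_\xi B_I)$ for all $\xi\in\{0,1\}^\nu$ and all $m$-element sets $I\subseteq\{1,\ldots,\nu\}$, where $A_\xi,B_I$ are positive semidefinite, then these matrices have order at least $c_f(\nu/\log\nu)^{(k-2)/4}$.
\end{theorem}

\section{Polyhedral approximation of copositive tensor cones}\label{Sec3}

In Lemmas \ref{Large} and \ref{Small}, $R$ is the size of a linear relaxation with error at most $\varepsilon_r$. The first lemma covers the range $r\lesssim n$. The matrix in its proof is a smooth relative of the gap Hamming distance problem \cite{CR12}.

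\begin{lemma}\label{Large}
Let $s,L$ be positive integers with $s\le r$ and $s2^L\le n$. Then $\log(R+1)\ge dsL/2400$.
\end{lemma}

\begin{proof}
If $s<1600$, this follows from $R\ge n^d\ge2^{dL}$. Assume $s\ge1600$, and put $M=dsL$ and $t=d/s\ge d/r$.

Label $s2^L$ coordinates of each block by the pairs $(\sigma,\beta)$ with $1\le\sigma\le s$ and $\beta\in\{\pm1\}^L$. Write $a\in\{\pm1\}^M$ as $(a_{k\sigma})$ with $a_{k\sigma}\in\{\pm1\}^L$. With $\vartheta=\arctan L^{-1/2}$, define
$$
u_k=\sum_{\sigma,\beta}\sin(\vartheta\,a_{k\sigma}^\top\beta)\,x^{(k)}_{\sigma\beta},\qquad q_k=1-u_k^2+\ii u_k,\qquad p_a={\rm Re}\prod_{k=1}^dq_k.
$$
On $X$ we have $|u_k|\le1$ and $|q_k|^2=1-u_k^2+u_k^4\in[3/4,1]$. Hence $p_a\in\HH$ and $|p_a|\le1$. For $w\in\{\pm1\}^M$, let $x_w$ have mass $1/s$ on each coordinate $(\sigma,w_{k\sigma})$ of block $k$. By Proposition \ref{Factor},
$$
S(a,w)=\ee^{3t}-p_a(x_w)
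$$
is a sum of $R+1$ nonnegative product functions.

At $x_w$ we have $u_k=s^{-1}\sum_\sigma h_{k\sigma}$, where $h_{k\sigma}=\sin(\vartheta\,a_{k\sigma}^\top w_{k\sigma})$. For $0<\rho\le1$, define the linear functional
$$
\widetilde\E F=\E\Big[F\prod_{j=1}^M(1-\ii\rho a_jw_j)\Big].
$$
It satisfies $\widetilde\E1=1$ and is multiplicative on functions of disjoint sets of coordinates. Since $1/\gamma\le\rho^2$ and $\gamma'\le2$, Theorem \ref{Beckner}(i) and Lemma \ref{Rank} give
\begin{equation}\label{key}
|\widetilde\E S|\le(R+1)^{\rho^2}\|S\|_2.
\end{equation}

We next compute $\widetilde\E S$. For real $\varphi$,
$$
\widetilde\E\exp(\ii\varphi\,a_{k\sigma}^\top w_{k\sigma})=(\cos\varphi+\rho\sin\varphi)^L.
$$
Taking $\varphi=\pm\vartheta$ shows that $\widetilde\E h_{k\sigma}=-\ii\nu$, where
$$
\nu=\tfrac12\big[(\cos\vartheta+\rho\sin\vartheta)^L-(\cos\vartheta-\rho\sin\vartheta)^L\big]\ge\rho\sqrt L\cos^L\vartheta\ge\nu_0:=\tfrac12\rho\sqrt L.
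$$
Taking $\varphi=\pm2\vartheta$ and using $\cos2\vartheta\ge0$ shows that $\widetilde\E h_{k\sigma}^2$ is real and at most $1/2$. Consequently $\widetilde\E q_k=A+\nu$ and $\widetilde\E\bar q_k=A-\nu$, where
$$
A=1-s^{-1}\widetilde\E h_{k\sigma}^2+(1-s^{-1})\nu^2\ge A_0+\nu_0^2/2,\qquad A_0:=1-\frac1{2s}.
$$
Therefore
$$
-\widetilde\E S=W(A,\nu)-\ee^{3t},\qquad W(A,\nu):=\tfrac12\big[(A+\nu)^d+(A-\nu)^d\big].
$$
The polynomial $W$ has nonnegative coefficients. We distinguish two cases.

{\it Case 1: $t\ge1$.} Take $\rho=24/(s\sqrt L)$, so that $\nu_0=12/s$. Then
$$
W(A,\nu)\ge W(A_0,\nu_0)\ge\tfrac12(1+11.5/s)^d\ge\tfrac12\ee^{7t}.
$$
Thus $|\widetilde\E S|\ge2\ee^{4t}$, while $\|S\|_2\le2\ee^{3t}$. By (\ref{key}), $\log(R+1)\ge t/\rho^2=M/576$.

{\it Case 2: $t<1$.} Take $\rho=40/\sqrt M\le1$, so that $d^2\nu_0^2=400t$. Since $A_0^d\ge1-t/2\ge1/2$,
$$
W(A,\nu)\ge A_0^d+\frac d2A_0^{d-1}\nu_0^2+\binom d2A_0^{d-2}\nu_0^2\ge1-\frac t2+\frac{d^2\nu_0^2}4.
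$$
As $\ee^{3t}\le1+20t$, we get $|\widetilde\E S|\ge79t$.

To bound $\|S\|_2$, let $\varphi_k\in[-\pi/2,\pi/2]$ be the argument of $q_k$. It is an odd function of $u_k$, and $|q_k|^2\ge3/4$ implies $|\varphi_k|\le2|u_k|$. Also $1-|q_k|\le u_k^2$. Hence
$$
0\le S\le20t+\sum_ku_k^2+\frac12\Big(\sum_k\varphi_k\Big)^2.
$$
Independent centered random variables satisfy $\|\sum_jY_j\|_4^2\le\sqrt3\sum_j\|Y_j\|_4^2$, as one sees by expanding the fourth power. Applying this twice gives $\|u_k\|_4^2\le\sqrt3/s$ and $\|\sum_k\varphi_k\|_4^2\le12t$. Thus $\|S\|_2\le(26+\sqrt3)t\le28t$. Since $79/28>\ee$, (\ref{key}) yields $\log(R+1)\ge\rho^{-2}=M/1600$.
\qed\end{proof}

Lemma \ref{Large} never gives more than $\log R\gtrsim dn$. For $r\gg n$ we need a quadratic that agrees with a character to second order and still has modulus at most one on the whole simplex. The Taylor polynomial $1+\ii u-u^2/2$ has modulus greater than one for $u\ne0$. We correct it with one barycentric coordinate.

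Put $n'=n-1$, and write points of $\Delta_n$ as $(x_0,y)$ with $y\in\mathbb{R}_+^{n'}$. For $a\in[-1,1]^{n'}$, define
$$
q_a(x_0,y)=1+\ii\,x_0\,a^\top y-\tfrac12(a^\top y)^2.
$$
For $w\in\mathbb{R}_+^{n'}$ with $\|w\|_1\le1/4$, let $x(w)=(x_0,w/x_0)\in\Delta_n$, where $x_0\ge1/2$ solves $x_0(1-x_0)=\|w\|_1$.

\begin{lemma}\label{Gadget}
One has $|q_a|\le1$ on $\Delta_n$, and
$$
\big|q_a(x(w))-\ee^{\ii a^\top w}\big|\le7\|w\|_1(a^\top w)^2.
$$
\end{lemma}

\begin{proof}
With $u=a^\top y$ we have $|q_a|^2=1-u^2(1-x_0^2-u^2/4)$. This is at most one because $u^2/4\le|u|\le1-x_0\le1-x_0^2$. With $\varphi=a^\top w$ we have $q_a(x(w))=1+\ii\varphi-\varphi^2/(2x_0^2)$. Now use
$$
x_0^{-2}-1=\|w\|_1\frac{1+x_0}{x_0^3}\le12\|w\|_1,\qquad\Big|\ee^{\ii\varphi}-1-\ii\varphi+\frac{\varphi^2}2\Big|\le\frac{|\varphi|^3}6,
$$
together with $|\varphi|\le\|w\|_1$.
\qed\end{proof}

\begin{lemma}\label{Small}
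If $64n\le r\le2d$, then $R+1\ge\big(\ee^{-10}(r/n')^{1/6}\big)^{dn'}$.
\end{lemma}

\begin{proof}
Put $t=d/r\ge1/2$, $\mu=(n'/r)^{1/3}\le1/4$, $\gamma=n'r$ and $D=dn'=t\gamma$. Let $a=(a_1,\ldots,a_d)$ and $w=(w_1,\ldots,w_d)$ be independent and uniform on $[-1,1]^D$ and $[0,\mu/n']^D$, respectively. Define
$$
Q(a,w)=\prod_{k=1}^dq_{a_k}(x(w_k)),\qquad\Psi(a,w)=\ee^{-\ii a^\top w}.
$$
Since $\E(a_k^\top w_k)^2=\mu^2/(9n')$, Lemma \ref{Gadget} shows that $\E\,q_{a_k}(x(w_k))\ee^{-\ii a_k^\top w_k}$ lies within $\mu^3/n'=1/r$ of $1$. By independence,
\begin{equation}\label{corr}
|\E\,Q\Psi|\ge(1-1/r)^d\ge\ee^{-2t}.
\end{equation}

The product of the two boxes has volume $V=(2\mu/n')^D$. Passing to probability measures in Theorem \ref{Beckner}(ii), we see that $\Psi$ satisfies the hypothesis of Lemma \ref{Rank} with
$$
\Gamma=\big(2\pi\sqrt{\ee/\gamma}\big)^{D/\gamma}V^{-1/\gamma}=\big(\pi\sqrt\ee\,(n'/r)^{1/6}\big)^t.
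$$
The four functions $\ee^{3t}\pm{\rm Re}\,Q$ and $\ee^{3t}\pm{\rm Im}\,Q$ are continuous and bounded by $2\ee^{3t}$. By Proposition \ref{Factor} and Lemma \ref{Gadget}, each is a sum of $R+1$ nonnegative product functions. Moreover, $Q$ is a combination of them with coefficients of modulus $1/2$. Hence
$$
|\E\,Q\Psi|\le4\ee^{3t}\,\Gamma\,(R+1)^{1/\gamma}.
$$
Compare this with (\ref{corr}), use $4\le\ee^{3t}$ and $\pi\sqrt\ee\le\ee^2$, and raise both sides to the power $\gamma$.
\qed\end{proof}

We can now state the first main result.

\begin{theorem}\label{LPmain}
There is an absolute constant $c>0$ such that, for all $n\ge2$, $d\ge1$ and $2\le r\le n+d$, every linear relaxation of \eqref{StMQP} with error at most $\varepsilon_r$ has size at least
$$
G^c=\binom{n+r-1}{r}^{cd}.
$$
\end{theorem}

\begin{proof}
Suppose that $r\ge\ee^{120}n$. Then $r\le2d$, and Lemma \ref{Small} gives
$$
\log(R+1)\ge\frac{dn}{24}\log\frac rn\gtrsim\log G
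$$
by (\ref{logG}). Otherwise apply Lemma \ref{Large} with $s=\min\{r,\lfloor n/2\rfloor\}$ and $L=\lfloor\log_2(n/s)\rfloor$. If $r\le n/2$, then $dsL\gtrsim dr\log(2n/r)\gtrsim\log G$. If $n/2<r<\ee^{120}n$, then $dsL\gtrsim dn\gtrsim\log G$. Finally, $R\ge2$ implies $2\log R\ge\log(R+1)$.
\qed\end{proof}

\begin{corollary}\label{Size}
For $d/(n+d)\le\varepsilon\le1$, the least size $R$ of a linear relaxation with error at most $\varepsilon$ satisfies, with absolute constants,
$$
\log R\asymp d\,\min\{n,d/\varepsilon\}\log\frac{2\max\{n,d/\varepsilon\}}{\min\{n,d/\varepsilon\}}.
$$
\end{corollary}

\begin{proof}
For $r=\lceil3d/\varepsilon\rceil$, (\ref{eps}) gives $\varepsilon_r\le\varepsilon$, and Theorem \ref{Known} applies. For $r=\max\{2,\lfloor d/\varepsilon\rfloor\}$, the inequalities $\varepsilon_r\ge d/r$ and $\varepsilon_2\ge1$ give $\varepsilon_r\ge\varepsilon$, and Theorem \ref{LPmain} applies. Both values of $r$ have order $d/\varepsilon$, so (\ref{logG}) finishes the proof.
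\qed\end{proof}

\section{Hardness of approximation}\label{Sec4}

We now pass from linear programs to arbitrary algorithms. A {\it system} $\Phi$ consists of $M$ variables with values in a finite alphabet $\Sigma$ and a list $E$ of constraints, each on two distinct variables. It has {\it degree at most} $K$ if no variable occurs in more than $K$ constraints; then $|E|\le KM/2$. Let $\opt(\Phi)$ be the largest number of constraints that can hold simultaneously.

\begin{definition}
A form $P\in\HH$ {\it encodes $\Phi$ with scale $\kappa>0$ and tolerance $\eta$} if $P\ge0$ on $X$ and
$$
\big|\kappa^{-1}\log P_{\max}-\opt(\Phi)\big|\le\eta M.
$$
\end{definition}

Our aim is to encode systems with about $\log G$ variables. The exponential will be replaced by a matching polynomial, that is, a monomer--dimer partition function \cite{HL72}. Let $E$ be a list of one- or two-element subsets of a finite set $V$, with weights $\omega_e\ge0$. A {\it matching} is a sublist with pairwise disjoint members. Put
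$$
Z(\omega)=\sum_{F~{\rm matching}}~\prod_{e\in F}\omega_e.
$$

\begin{lemma}\label{Matching}
One has $\log Z(\omega)\le\sum_e\omega_e$. If $\sum_{e\ni k}\omega_e\le\bar\omega$ for every $k\in V$, then $\log Z(\omega)\ge(1-2\bar\omega)\sum_e\omega_e$.
\end{lemma}

\begin{proof}
The first claim follows from $Z\le\prod_e(1+\omega_e)$. For $U\subseteq V$, let $Z_U$ be the sum over matchings inside $U$. For $k\in U$,
\begin{equation}\label{rec}
Z_U=Z_{U\setminus\{k\}}+\sum_{e:\,k\in e\subseteq U}\omega_eZ_{U\setminus e}\le(1+\bar\omega)Z_{U\setminus\{k\}}.
\end{equation}
Hence $\partial\log Z/\partial\omega_e=Z_{V\setminus e}/Z_V\ge(1+\bar\omega)^{-2}\ge1-2\bar\omega$. Integrate along the segment from $0$ to $\omega$.
\qed\end{proof}

In what follows, $K$ is a positive integer, $\eta\in(0,1)$ is rational, and $\alpha=\eta/(16K^2)$. The first encoding balances masses by a quadratic penalty, as in \cite{MS65}.

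\begin{lemma}\label{Slots}
Let $s|\Sigma|^L\le n$. Every system with $M=dsL$ variables and degree at most $K$ has an encoding with scale $\kappa=\alpha/(Ls^2)$ and tolerance $\eta$.
\end{lemma}

\begin{proof}
Give each block $s$ {\it slots}, and put $L$ variables in each slot. Label every coordinate of a block by one of its slots and an assignment to the variables of that slot, using each label at least once. For $x\in X$, let $m_\sigma$ be the total mass of slot $\sigma$. For a variable $v$ in $\sigma$, let $z_{vi}$ be the part of this mass that assigns $i$ to $v$. For a block $k$ and a constraint $e$ on $v,v'$, put
$$
\psi_k=\sum_{\sigma~{\rm in~block}~k}(m_\sigma-1/s)^2\in[0,1],\qquad\omega_e=\frac\alpha L\sum_{(i,j)~{\rm satisfies}~e}z_{vi}z_{v'j}.
$$
Identify $e$ with the set of blocks that contain $v$ or $v'$, and define
$$
P(x)=\sum_{F~{\rm matching}}~\prod_{e\in F}\omega_e\prod_{k\notin\bigcup F}(1-\psi_k/2).
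$$
Every term is nonnegative on $X$ and has degree at most two in each block.

For an assignment $\zeta$, let $x_\zeta$ put mass $1/s$ on the corresponding label of each slot. Let $\chi_e(\zeta)\in\{0,1\}$ indicate whether $e$ holds. Then
\begin{equation}\label{honest}
P(x_\zeta)=Z\big((\kappa\chi_e(\zeta))_{e\in E}\big).
\end{equation}
Here $\bar\omega\le KsL\kappa\le\alpha K$. Lemma \ref{Matching} gives $\log P_{\max}\ge\kappa(\opt(\Phi)-\alpha K^2M)$, which is the required lower bound.

Now let $x\in X$ be arbitrary, and put $\xi_\sigma=sm_\sigma-1$. Give each variable $v$, independently, the value $i$ with probability $z_{vi}/m_\sigma$; choose any value if $m_\sigma=0$. Let $\theta_e$ be the probability that $e$ holds, so that $\sum_e\theta_e\le\opt(\Phi)$. If the variables of $e$ lie in slots $\sigma,\sigma'$ and blocks $k,k'$, not necessarily distinct, then
$$
\omega_e=\kappa(1+\xi_\sigma)(1+\xi_{\sigma'})\theta_e.
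$$
Put $\tilde\omega_e=\omega_e/\prod_{j\in e}(1-\psi_j/2)$. Then $P=Z(\tilde\omega)\prod_k(1-\psi_k/2)$, and therefore
\begin{equation}\label{logP}
\log P(x)\le\sum_e\tilde\omega_e-\frac12\sum_k\psi_k.
\end{equation}
With $\delta=\eta/K$, we have
\begin{align*}
(1+\xi_\sigma)(1+\xi_{\sigma'})&\le1+\delta+(\xi_\sigma^2+\xi_{\sigma'}^2)/\delta,\\
\prod_{j\in e}(1-\psi_j/2)^{-1}&\le(1+\psi_k)(1+\psi_{k'})\le\min\{4,\,1+2\psi_k+2\psi_{k'}\}.
\end{align*}
It follows that
$$
\tilde\omega_e/\kappa\le\theta_e+\delta+4(\psi_k+\psi_{k'})+4(\xi_\sigma^2+\xi_{\sigma'}^2)/\delta.
$$
A slot occurs at most $KL$ times as an end of a constraint, and a block at most $KsL$ times. Also $\sum_\sigma\xi_\sigma^2=s^2\sum_k\psi_k$. Summing over $e$ gives
$$
\sum_e\tilde\omega_e\le\kappa\big(\opt(\Phi)+\eta M/2\big)+4\alpha K\Big(\frac1s+\frac1\delta\Big)\sum_k\psi_k.
$$
The coefficient of $\sum_k\psi_k$ is at most $1/2$. By (\ref{logP}), $\log P(x)\le\kappa(\opt(\Phi)+\eta M/2)$.
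\qed\end{proof}

For $r\gg n$, we store variables in groups of blocks. The next lemma shows that $b$ blocks hold about $bn\log(b/n)$ bits, which can be read by bounded multi-quadratic forms. The logarithmic gain resembles the one in coin weighing \cite{Lin65}.

\begin{lemma}\label{Memory}
For every $\delta\in(0,1)$ there are $c_1>0$ and $C_1\ge2$ with the following property. If $b\ge C_1n$, there are $m\ge c_1bn\log(b/n)$ explicit multi-quadratic forms $y_1,\ldots,y_m:\Delta_n^b\to[-1,1]$ with rational coefficients such that every $\zeta\in\{\pm1\}^m$ admits a point $x\in\Delta_n^b$ with
$$
\sum_{v=1}^m|y_v(x)-\zeta_v|\le\delta m.
$$
\end{lemma}

\begin{proof}
Let $D$ be the largest power of two with $D\le bn'$. Let $h_1,\ldots,h_{D-1}$ be the nonconstant rows of the Sylvester--Hadamard matrix of order $D$, padded with zeros to length $bn'$. They are orthogonal to one another and to the all-one vector. Split each vector $w\in\mathbb{R}^{bn'}$ into pieces $w^{(1)},\ldots,w^{(b)}\in\mathbb{R}^{n'}$.

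Fix an even integer $B\ge1+2\pi/\delta$, and put $\mu=(\delta n'/(28b))^{1/3}$. Let $J$ be the largest integer with
$$
K_0\pi B^J\le\frac{\mu\sqrt D}{2n'}.
$$
The right side has order $(b/n')^{1/6}$ for fixed $\delta$. If $C_1$ is large, then $\mu\le1/4$ and $m:=(D-1)J\ge c_1bn\log(b/n)$. For $1\le j<D$ and $0\le l<J$, define
$$
y_{jl}(x)={\rm Re}\prod_{k=1}^bq_{B^{-l}h_j^{(k)}}(x^{(k)}).
$$
Lemma \ref{Gadget} gives $|y_{jl}|\le1$.

Given signs $\zeta_{jl}=(-1)^{\beta_{jl}}$ with $\beta_{jl}\in\{0,1\}$, put $\tau_j=\pi\sum_l\beta_{jl}B^l\in[0,\pi B^J]$. In $B^{-l}\tau_j$, the digits above position $l$ contribute a multiple of $2\pi$, and those below contribute at most $\pi/(B-1)$. Hence
\begin{equation}\label{digits}
|\cos(B^{-l}\tau_j)-\zeta_{jl}|\le\delta/2.
\end{equation}
By Theorem \ref{Spencer}, there are signs $\sigma_j$ such that $z=D^{-1}\sum_j\sigma_j\tau_jh_j$ satisfies $\|z\|_\infty\le\mu/(2n')$. Add $\mu/(2n')$ to every coordinate of $z$. This gives $w\in[0,\mu/n']^{bn'}$ with $h_j^\top w=\sigma_j\tau_j$.

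Take $x^{(k)}=x(w^{(k)})$. We replace the factors of $y_{jl}$ by characters one at a time, using Lemma \ref{Gadget} and the fact that all factors have modulus at most one. Since the cosine is even, the signs $\sigma_j$ disappear, and
$$
|y_{jl}(x)-\cos(B^{-l}\tau_j)|\le7\mu\sum_{k=1}^b\big((h_j^{(k)})^\top w^{(k)}\big)^2.
$$
Bessel's inequality gives $\sum_j((h_j^{(k)})^\top w^{(k)})^2\le D\|w^{(k)}\|_2^2\le D\mu^2/n'$. For each $l$, the errors above therefore sum over $j$ to at most
$$
7Db\mu^3/n'=\delta D/4\le\delta(D-1)/2.
$$
Together with (\ref{digits}), this proves the lemma.
\qed\end{proof}

\begin{theorem}\label{Reduction}
For all $K$ and $\eta$ there are $c_2,C_2>0$ with the following property. Let $C_2\le r\le n+d$, and let $\Phi$ be a Boolean system of degree at most $K$ with $1\le M\le c_2\log G$ variables. Then one can compute, deterministically in time $N^{O(1)}$, an encoding of $\Phi$ with tolerance $\eta$ and a scale $\kappa$ satisfying
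\begin{equation}\label{scale}
\kappa\eta M\ge3d/r.
\end{equation}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $K$ and $\eta$. It suffices to treat one computable value $M\gtrsim\log G$, with $\eta/2$ in place of $\eta$. Indeed, a system with $M_0\le M$ variables can be replaced by $j=\lfloor M/M_0\rfloor$ disjoint copies and some unused variables. Since $jM_0\ge M/2$, the scale $j\kappa$ then has the required properties. We rename $\eta/2$ as $\eta$.

Take $C_1$ from Lemma \ref{Memory} with $\delta=\eta/(3K)$, and put $b=\lfloor\alpha\eta r/12\rfloor$. If $C_2$ is large, then $b\ge1$ and $b\asymp r$.

{\it Case 1: $b<C_1n$.} Apply Lemma \ref{Slots} with $s=\min\{b,\lfloor n/2\rfloor\}$ and $L=\lfloor\log_2(n/s)\rfloor$. As in the proof of Theorem \ref{LPmain}, $M=dsL\gtrsim\log G$. Moreover, $\kappa\eta M=\alpha\eta d/s\ge12d/r$.

{\it Case 2: $b\ge C_1n$.} Now $r\ge2n$, so $r\le2d$. Form $T=\lfloor d/b\rfloor\ge2(K+1)$ disjoint groups of $b$ blocks, and equip each group with the $m$ forms of Lemma \ref{Memory}. Put
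$$
M=\lfloor T/2\rfloor m,\qquad\kappa=\alpha/m.
$$
Since $\lfloor T/2\rfloor\ge d/(4b)$, we have (\ref{scale}) and $M\gtrsim dn\log(b/n)\gtrsim\log G$.

Color the variables greedily with $K+1$ colors so that the two variables of each constraint receive different colors. Cut the color classes into at most $M/m+K+1\le T$ pieces of size at most $m$, and assign the pieces to distinct groups. Each variable $v$ now has its own form $y_v$, and each constraint joins two distinct groups.

Let $\theta_e(x)$ be the probability that $e$ holds when the variables are independent signs with means $y_v(x)$. Identify $e$ with its pair of groups, and put
$$
P(x)=Z\big((\kappa\theta_e(x))_{e\in E}\big).
$$
The function $\theta_e$ is affine in each of its two forms, and a matching uses each group at most once. Thus $P\in\HH$. Clearly $P\ge0$, and $\log P\le\kappa\opt(\Phi)$ by Lemma \ref{Matching}.

Let $\zeta$ be an optimal assignment. Lemma \ref{Memory} provides $x$ with $\sum_v|y_v(x)-\zeta_v|\le\delta Tm\le\eta M/K$. Changing the mean of one variable by $\epsilon$ changes at most $K$ of the $\theta_e$, each by at most $\epsilon/2$. Hence $\sum_e\theta_e(x)\ge\opt(\Phi)-\eta M/2$. Lemma \ref{Matching}, with $\bar\omega=\alpha K$, gives
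$$
\log P(x)\ge\kappa\big(\opt(\Phi)-\eta M/2-\alpha K^2M\big)\ge\kappa\big(\opt(\Phi)-\eta M\big).
$$

In both cases, $M$ is polynomial in $n$ and $d$. After the factors are homogenized, each entry of a tensor representing $P$ is a sum, over matchings on at most $d$ points, of products of entries of the factors. A recursion over subsets as in (\ref{rec}) evaluates it in $2^d(nd)^{O(1)}$ operations on rationals of length $(nd)^{O(1)}$. The total time is $N^{O(1)}$.
\qed\end{proof}

Gap-ETH \cite{Din16,MR17} asserts that, for some $\delta_0,\lambda_0>0$, no algorithm running in time $O(2^{\lambda_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta_0m$ clauses. We take algorithms to be deterministic; the randomized hypothesis gives the randomized conclusion in the same way.

An algorithm for (\ref{StMQP}) has {\it level-$r$ accuracy} if it returns a number that satisfies (\ref{lower}) in place of $p_C^{(r)}$, or a feasible point whose value satisfies (\ref{upper}) in place of $p_\Delta^{(r)}$. The grid scheme has this accuracy and runs in time $G$ times a polynomial in the input length. A sequence of triples $(n,d,r)$ with $2\le r\le n+d$ is {\it regular} if $\log N=o(\log G)$ along it and if, for every large integer $k$, a member with $k\le\log G\le2k$ can be found in time $2^{o(k)}$. Examples are $(2,d,d)$, $(d^2,d,d)$ and $(n,2,n)$.

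Our second main result is the following.

\begin{theorem}\label{Algmain}
Assume Gap-ETH. There is a constant $c>0$ such that, along any regular sequence, no algorithm with level-$r$ accuracy runs in time $G^c$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
By the linear-size degree reduction of \cite{PY91}, we may assume, after changing $\delta_0$ and $\lambda_0$, that every variable of the formula occurs a bounded number of times. Form the usual graph on the $3m$ occurrences of literals, joining two occurrences if they lie in one clause or contradict each other. This graph has bounded degree, and its stability number is the largest number of simultaneously satisfiable clauses.

Introduce a Boolean variable for each vertex. For each edge, impose the constraint that its ends are not both true. For each vertex, impose the constraint that it is true, adding a private dummy variable to make this constraint binary. The resulting system $\Phi$ has $M=6m$ variables and bounded degree. Its optimum is the number of edges plus the stability number.

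Take $\eta\le\delta_0/25$, and choose a member of the sequence with $k\le\log G\le2k$, where $k=\lceil M/c_2\rceil$. Since $G\le N^{r/2}$ and $\log N=o(\log G)$, we have $r\ge C_2$ for large $m$. Construct $P$ by Theorem \ref{Reduction}, and run the algorithm on $-P$. By (\ref{eps}) and $P\ge0$, either kind of output determines $P_{\max}$ within a factor $\ee^{3d/r}$. By (\ref{scale}), it determines $\opt(\Phi)$ within $2\eta M<\delta_0m/2$. This decides the gap problem in time
$$
N^{O(1)}G^c\le2^{o(m)}\ee^{2ck}.
$$
For a small $c$, independent of the sequence, this contradicts Gap-ETH.
\qed\end{proof}

In the remainder of this section, we apply the first encoding to semidefinite relaxations. No complexity assumption is needed.

\begin{theorem}\label{SDPmain}
There is an absolute constant $c>0$ such that, for $d\ge1$, $r\ge2$ and $n\ge n_0(d,r)$, every semidefinite relaxation of \eqref{StMQP} with error at most $\varepsilon_r$ has size $R\ge n^{cdr}\ge G^c$.
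\end{theorem}

\begin{proof}
Counting dimensions as in Proposition \ref{Factor} gives $R^2\ge n^d$. We may therefore assume that $r$ exceeds any prescribed constant.

We use the theorem of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}. For a large constant $C$, a random set of $Cm$ parity equations, each in three of $m$ unknowns, has the following properties with high probability. At most two thirds of the equations can hold together, and there is a pseudo-expectation of degree $\Omega(m)$ that satisfies all of them.

Delete the equations containing an unknown that occurs more than $K$ times. For a large constant $K$, Markov's inequality shows that at most one sixth are deleted, with probability at least $1/2$. Introduce a variable over $\Sigma=\{0,1\}^3$ for each remaining equation and for each unknown, using only the first bit in the latter case. For each incidence, require that the triple satisfy its equation and agree with the unknown. After padding, we obtain an absolute rational constant $\delta\in(0,1)$ and, for every large $M$, a system $\Phi$ with $M$ variables, degree at most $K$ and $\opt(\Phi)\le|E|-\delta M$. The pseudo-expectation induces a linear functional $\mathcal L$ on functions of degree at most $\delta M$ on $\{0,1\}^{3M}$ with
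$$
\mathcal L(g^2)\ge0\quad(2\deg g\le\delta M),\qquad\mathcal L\Big(\prod_{e\in F}\chi_e\Big)=1\quad(F\subseteq E,~6|F|\le\delta M).
$$

Take $\eta=\delta/3$, $s=\lfloor\alpha\eta r/4\rfloor$, $L=1$ and $M=ds$. For large $r$ we have $6d\le\delta M$. Let $P$ be the encoding of $\Phi$ on $\Delta_{8s}^d$ given by Lemma \ref{Slots}. A matching has at most $d$ members, so (\ref{honest}) and Lemma \ref{Matching} give
$$
\mathcal L\big(P(x_\zeta)\big)=Z(\kappa,\ldots,\kappa)\ge\ee^{\kappa(|E|-\eta M)}\ge\ee^{\kappa\eta M}P_{\max}\ge\ee^{4d/r}P_{\max}.
$$
Thus the nonnegative function $f(\zeta)=\ee^{3d/r}P_{\max}-P(x_\zeta)$ is not a sum of squares of functions of degree at most $\delta M/2$.

Put $\nu=\lfloor(n/s)^{1/3}\rfloor$. Label the $n$ coordinates of each block by a slot and a triple $(i_1,i_2,i_3)\in\{1,\ldots,\nu\}^3$, using every label. For $\xi\in\{0,1\}^\nu$, replacing each triple by $(\xi_{i_1},\xi_{i_2},\xi_{i_3})$ defines a linear map $\Delta_n^d\to\Delta_{8s}^d$. Let $P_\xi\in\HH$ be the composition of $P$ with this map, so that $0\le P_\xi\le P_{\max}$. Given $I\subseteq\{1,\ldots,\nu\}$ of size $3M$, list its elements in increasing order and distribute them in consecutive triples to the $M$ slots. Let $x_I$ put mass $1/s$ on these labels. Then
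$$
f(\xi_I)=\ee^{3d/r}P_{\max}+\ell_{-P_\xi}(v(x_I)).
$$

By (\ref{eps}), the affine function $\ee^{3d/r}P_{\max}+\ell_{-P_\xi}$ is nonnegative on $\mathcal K$. Slater's condition holds in the smallest face of the semidefinite cone containing $\mathcal K$. By conic duality, this function therefore has the form $Y\mapsto a_\xi+{\rm tr}(A_\xi Y)$ on $\mathcal K$, with $a_\xi\ge0$ and $A_\xi$ positive semidefinite. We obtain a factorization of $f(\xi_I)$ of order $R+1$. By Theorem \ref{LRS},
$$
R+1\ge c_f(\nu/\log\nu)^{(\delta M-2)/4}.
$$
Since $M\asymp dr$ and $f$ does not depend on $n$, the claim follows for large $n$.
\qed\end{proof}

\section{Illustration}\label{Sec5}

We spell out the results for three shapes of the tensor. Statements about relaxations are unconditional, while lower bounds on running time assume Gap-ETH.

\begin{example}
Let $n=2$. Then (\ref{StMQP}) is the minimization over $[0,1]^d$ of a polynomial of degree at most two in each variable, and $N=4^d$. If the degree in each variable were one, inspecting the vertices would solve the problem in time polynomial in $N$. For degree two and any fixed $\varepsilon\in(0,1)$, Corollary \ref{Size} shows that the smallest linear relaxation with error $\varepsilon$ has size
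$$
d^{\Theta(d)}=N^{\Theta(\log\log N)}.
$$
The same expression gives the time needed to find a point with relative error $\varepsilon$. For the lower bound, apply Theorem \ref{Algmain} with $r=\lfloor c_\varepsilon d\rfloor$, where $0<c_\varepsilon\le1$ and $1-\ee^{-1/c_\varepsilon}\ge\varepsilon$. In particular, StMQP has no PTAS when $d$ is part of the input. Taking $r$ to be a large constant in Theorem \ref{LPmain} also shows that every family of linear relaxations of size $N^{O(1)}$ has error $\ee^{\Omega(d)}$.
\end{example}

\begin{example}
Let $n=d^2$ and fix $\varepsilon\in(0,1)$. The optimal size and the optimal running time are both
$$
\exp\big(\Theta(d^2\log d)\big)=N^{\Theta(\log N/\log\log N)}.
$$
No shape is harder. Indeed, take $r\asymp d$ in (\ref{logG}). If $n\le\sqrt{\log N}$, then $\log G\lesssim(\log N)^{3/2}\log\log N$. Otherwise $d\lesssim\log N/\log\log N$, and $\log G\le dr\log n\lesssim d\log N$.
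\end{example}

\begin{example}
Fix $d$ and $\varepsilon\le1$, and let $n$ grow. The smallest linear relaxation and the smallest semidefinite relaxation both have size $n^{\Theta(d^2/\varepsilon)}$, with absolute constants in the exponent. The error may also shrink with $n$. For the bi-quadratic problem and $2/(n+2)\le\varepsilon\le1$, the smallest linear relaxation has size $(2+\varepsilon n)^{\Theta(1/\varepsilon)}$.
\end{example}

\section{Conclusions}

For $2\le r\le n+d$, we have determined the size of the smallest linear relaxation of StMQP with the accuracy of the level-$r$ P\'olya cone, up to a constant factor in the exponent. It is the size of that cone. Under Gap-ETH, the grid is optimal in the same sense among all algorithms. We made no attempt to optimize the constants.

Two questions are left open. First, Theorem \ref{SDPmain} requires $n$ to be large in terms of $d$ and $r$. Combining Theorem \ref{Reduction} with exponential lower bounds for constraint satisfaction, in the direction of \cite{KL26}, may remove this condition. Second, we have not determined the cost for $r\gg n+d$. The answer for algorithms must eventually change there, since for $d=1$ enumeration of faces solves the problem exactly with $2^{O(n)}$ arithmetic operations.

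\end{document}
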